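# Optimal forms of the common cause principle for strong and weak information flows

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bayesian networks, information flows, common cause principle, multi-information, network coding

**Abstract.** Ay bounded the multi-information of observed nodes in a Bayesian network by causal information flows. We find, for every graph, the best possible bound in terms of the same flows. We then show that, when all local flows are given, the best bound depends on their scale. A fractional cut is always an upper bound and is exact up to an additive constant. For weak flows the exact first-order bound is a different linear program, which can be strictly smaller and does not follow from linear information inequalities. It comes from a splitting theorem: to first order, and for arbitrary finite state sets, weak dependence is a sum of contributions that each belong to a single root of the graph.

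## 1. Introduction

### 1.1. The problem of explaining dependence by flows

When only a few units of a system can be measured, their dependence is often the only evidence about the mechanisms that connect them. Reichenbach's principle [16] infers a common ancestor from such dependence. Ay [2] made this inference quantitative, using the information flow $\mathbb F$ of [3]. His main theorem [2, Theorem 4] attaches to each observed node $v_i$ a set $A_i$ of causes and a set $B_i\ni v_i$ of effects, and states that the multi-information satisfies

$$I(X_{v_1},\dots,X_{v_n})\le \sum_{i}\mathbb F(X_{A_i}\to X_{B_i})-\min_i\mathbb F(X_{A_i}\to X_{B_i}).\tag{1}$$

Several later results relate dependence to causal structure. Steudel and Ay [18] inferred common ancestors of many nodes and bounded their entropy from below. Moritz, Reichardt and Ay [14] gave a tight bound for binary networks in terms of the graph. Janzing et al. [12] measured a set of arrows by the relative entropy to the network in which these arrows are cut. By data processing, this bounds the dependence of nodes that the cut separates. Finkelstein et al. [8] bounded mutual information by the entropy of a bottleneck. The general entropic method [7,19] derives constraints by combining linear information inequalities with the Markov conditions.

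We ask exactly how much dependence given flows can produce. There are three answers.

- For the flows in (1), we determine the maximum for every graph and all flow values (Theorem 3).
- If the local flow into every node is bounded, a linear program $\Lambda$ gives the supremum up to an additive constant, and always within a factor of two (Theorem 2(a),(b)).
- As these flows tend to zero, the supremum is asymptotic to a second program $\Lambda_0$, in which the flows have to be divided among the roots (Theorem 2(c)).

The third statement is the main result. It lies beyond the entropic method, even with all non-Shannon linear inequalities included (Corollary 1).

### 1.2. An example

Consider the nine nodes with edges

$$s_i\to u_i\to v_i,\qquad s_i\to c\to c_i\to v_i\qquad(i=1,2),$$

where $v_1$ and $v_2$ are observed. Let $s_1,s_2$ be independent uniform bits. Let $u_i$ copy $s_i$, let $c$ add the two bits modulo 2, let $c_i$ copy $c$, and let $v_i$ record both its parents. As in the butterfly network [1], each observed node determines both bits, so $I(X_{v_1}:X_{v_2})=2$. The flow $F_v$ from the parents of $v$ into $v$ equals 1 at $u_1,u_2,c,c_1,c_2$ and equals 2 at $v_1,v_2$.

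In contrast, we shall see that every network on this graph with total flow $\varepsilon$ satisfies

$$I(X_{v_1}:X_{v_2})\le \tfrac12\,(F_c+F_{c_1}+F_{c_2})+o(\varepsilon)\qquad(\varepsilon\to0).\tag{2}$$

The network above exceeds the linear term of (2) by a factor of $4/3$. One might try to scale it down by switching it on with small probability. This fails, because $u_1$ and $u_2$ have no common ancestor that could switch them on together. The difficulty is to exclude all other weak mechanisms, whatever their state sets.

### 1.3. Organization of the paper

Section 2 fixes the notation and Section 3 introduces the two linear programs. Section 4 states the splitting theorem. Section 5 contains the optimal bounds, first for local flows and then for flows from common causes. The proofs are in the Appendix.

## 2. Preliminaries on Bayesian networks

Let $G=(V,E)$ be a directed acyclic graph with $N$ nodes, and let $O=\{v_1,\dots,v_n\}$, $n\ge2$, be the observed nodes. We write $u\rightsquigarrow v$ if there is a directed path from $u$ to $v$, possibly of length zero. Thus the ancestors $\mathrm{an}(v)$ and the descendants $\mathrm{de}(v)$ both include $v$. We put $\mathrm{nd}(v):=V\setminus\mathrm{de}(v)$.

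A *root* is a node without parents. A set is *ancestral* if it contains the parents of all its elements. We fix a topological order and write $[{<}v]$ for the set of nodes before $v$. For a vector $f$ indexed by nodes, $f(S):=\sum_{v\in S}f_v$.

A *Bayesian network* on $G$ consists of finite state sets and kernels $k^v$, with joint distribution $p(x)=\prod_v k^v(x_{\mathrm{pa}(v)};x_v)$. Equivalently, each $X_v$ is a function of $X_{\mathrm{pa}(v)}$ and a noise variable, and the noise variables are independent [15]. Information is measured in bits. The *multi-information* of $S\subseteq V$ is

$$I(X_S):=\sum_{v\in S}H(X_v)-H(X_S).$$

The *flow* $\mathbb F(X_A\to X_B)$ is the mutual information of the distribution $p(x_A)\,p(x_B\,\|\,x_A)$, whose second factor describes an intervention in $A$. We need it only when $A$ is ancestral and disjoint from $B$, or when $A=\mathrm{pa}(v)$ and $B=\{v\}$. In both cases it equals $I(X_A:X_B)$ [2, Examples 2]. The *local flows* and the *total flow* are

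$$F_v:=\mathbb F(X_{\mathrm{pa}(v)}\to X_v),\qquad \varepsilon:=F(V)=I(X_V).$$

## 3. Separations and profiles

For $U\subseteq V$ let $\partial U:=\{v\in U:\mathrm{pa}(v)\not\subseteq U\}$ be the set of nodes through which information enters $U$. Put $\mathcal U_i:=\{U\subseteq V:U\cap O=\{v_i\}\}$. A *fractional separation* is a family of probability distributions $\mu_i$ on $\mathcal U_i$ such that $\sum_i\mu_i\{U:v\in U\}\le1$ for every $v\notin O$. For $f\in[0,\infty)^V$ define

$$\Lambda(f):=\min_\mu\sum_i\sum_{U\in\mathcal U_i}\mu_i(U)\,f(\partial U).\tag{3}$$

This is a directed, node-weighted analogue of the multiway cut relaxation of [6]. Linear programming duality gives

$$\Lambda(f)=\max_{h\in[0,\infty)^{V\setminus O}}\Big\{\sum_i\min_{U\in\mathcal U_i}\big(f(\partial U)+h(U\setminus O)\big)-h(V\setminus O)\Big\}.\tag{4}$$

By (3), $\Lambda$ is increasing, homogeneous, superadditive and piecewise linear. It does not depend on the values of $f$ at roots.

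The second program divides $f$ among the roots $r$, each of which may use only its own descendants:

$$\Lambda_0(f):=\max\Big\{\sum_r\Lambda(f^r)\;:\;f^r\ge0,\quad f^r=0\text{ on }\mathrm{nd}(r),\quad\sum_r f^r\le f\Big\}.\tag{5}$$

By (4), this is a linear program with $f$ on the right-hand side. Hence $\Lambda_0$ is increasing, homogeneous and continuous. We have $\Lambda_0\le\Lambda$, with equality if $G$ has only one root.

We shall apply (4) to limits that need not come from random variables. For $J:2^V\to\mathbb R$ and $v\notin S$ write $J(v|S):=J(S\cup\{v\})-J(S)$. The function $J$ is *supermodular* if $J(v|S)$ increases with $S$. We call $J$ a *profile* on $G$ if it is supermodular, vanishes on the empty set and on singletons, and satisfies

$$J(v\,|\,[{<}v])=J(v\,|\,\mathrm{pa}(v))=:f_v(J)\qquad\text{for all }v.\tag{6}$$

Profiles are nonnegative and increasing. For a Bayesian network, $S\mapsto I(X_S)$ is a profile, and its flows $f_v(J)$ are the $F_v$.

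**Lemma 1.** *Every profile $J$ satisfies $J(O)\le\Lambda(f(J))$.*

## 4. Weak dependence and single roots

The next theorem describes the dependence of all subsets of a weakly coupled network at once.

**Theorem 1 (Splitting).** *Consider a sequence of Bayesian networks on $G$ whose total flows $\varepsilon>0$ tend to zero. The state sets may vary arbitrarily along the sequence. Then there are a subsequence and profiles $J_r$ on $G$, one for each root $r$, such that*

$$\frac{I(X_S)}{\varepsilon}\longrightarrow\sum_rJ_r(S)\quad\text{for all }S\subseteq V,\qquad\text{and}\qquad J_r(\mathrm{nd}(r))=0 .$$

*In particular, the flows of $J_r$ vanish on $\mathrm{nd}(r)$.*

Weak dependence can arise from small changes of probability on common events, from moderate changes on rare events, or from very large changes on still rarer events. The proof separates these three sources and assigns each part of each source to a root.

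## 5. Optimal bounds on stochastic dependence

### 5.1. Bounds by local flows

Let $M(f)$ be the supremum of $I(X_O)$ over all Bayesian networks on $G$, with arbitrary finite state sets, that satisfy $F_v\le f_v$ for all $v$. We assume that $f_v=0$ at roots and $f_v>0$ elsewhere. This loses no generality, since the edges into a node with zero flow can be deleted without changing the distribution.

**Theorem 2.** *For every $G$, $O$ and $f$ as above, the following hold.*

*(a)* $\ \tfrac12\Lambda(f)\le\Lambda_0(f)\le M(f)\le\Lambda(f)$. *In particular, $M(f)=\Lambda(f)$ if $G$ has one root.*

*(b)* $\ M(f)\ge\Lambda(f)-C$, *where $C:=(n+1)N\lceil\log_2(n+1)\rceil$.*

*(c) There is a function $\omega$, depending only on $G$ and $O$, with $\omega(\varepsilon)\to0$ as $\varepsilon\to0$, such that every Bayesian network on $G$ satisfies*

$$I(X_O)\le\Lambda_0(F)+\varepsilon\,\omega(\varepsilon).\tag{7}$$

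*Consequently,*

$$\lim_{\tau\to\infty}\frac{M(\tau f)}{\tau}=\Lambda(f),\qquad\lim_{\tau\to0}\frac{M(\tau f)}{\tau}=\Lambda_0(f).$$

Ay's local bound [2, Theorem 3] follows from one particular separation. Take $\mathrm{an}(v_j)$ for the first observed node $v_j$, and $\{v_i\}$ for all the others.

When $\Lambda_0(f)<\Lambda(f)$, the theorem does not give the exact value of $M$ at intermediate scales. We also give no explicit rate for $\omega$.

**Example 1.** We return to the graph of Section 1.2. Consider the two pairs of disjoint sets

$$\big(\mathrm{an}(v_1),\ \{v_2,u_2,c_2\}\big)\quad\text{and}\quad\big(\{v_1,u_1,s_1,c_1\},\ \{v_2,u_2,s_2,c_2,c\}\big).$$

Their costs in (3) are $g_{u_2}+g_{c_2}$ and $g_{c_1}+g_c$ for a flow vector $g$. If $g$ vanishes on $\mathrm{nd}(s_1)=\{s_2,u_2\}$, averaging gives $\Lambda(g)\le\frac12(g_c+g_{c_1}+g_{c_2})$. By symmetry the same holds for $s_2$. Therefore $\Lambda_0(F)\le\frac12(F_c+F_{c_1}+F_{c_2})$, and (7) proves (2).

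Let $f$ be the flow vector of the network in Section 1.2. Then $2\le M(f)\le\Lambda(f)\le f_{v_1}=2$. Now let each of $s_1,s_2,c$ generate half a bit and send it along one path to each observed node. The three flow vectors have sum at most $f$, and each is supported on the descendants of one root. By Lemma 1, $\Lambda_0(f)\ge3/2$. Hence

$$M(f)=2,\qquad M(\tau f)=\big(\tfrac32+o(1)\big)\tau\quad(\tau\to0).\qquad\bigstar$$

The entropic method works in the convex cone obtained by intersecting the closed entropy cone with the Markov equalities [19, Section 2.2.1]. That cone contains all positive multiples of the entropy vector of the network in Section 1.2. By (2), the small multiples are not limits of entropy vectors of networks on the same graph. Since the zero vector does come from a network, we obtain the following.

**Corollary 1.** *The closure of the set of entropy vectors of Bayesian networks on a fixed graph need not be convex. Inequality (7) does not follow from the Markov equalities together with all linear information inequalities.*

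### 5.2. Bounds by flows from common causes

We now turn to the flows in (1). Following [2], put

$$\varphi(v):=\{i:v\rightsquigarrow v_i\},\qquad B_i:=\{v:\varphi(v)=\varphi(v_i)\},\qquad A_i:=\mathrm{an}(v_i)\setminus B_i .$$

The set $A_i$ is ancestral. Let $P$ be the set of indices $i$ for which no other observed node is an ancestor of $v_i$. Call $a\in[0,\infty)^n$ *admissible* if $a_i=0$ whenever $A_i=\emptyset$. For such $a$ define

$$\Gamma(a):=\min\Big\{\sum_i(1-w_i)a_i\;:\;w\in[0,1]^n,\ \ w_i=0\text{ for }i\notin P,\ \sum_{i:\,s\in A_i}w_i\le1\text{ for all }s\in V\Big\}.\tag{8}$$

**Theorem 3.** *For every Bayesian network on $G$, put $a_i=\mathbb F(X_{A_i}\to X_{v_i})$ and $\bar a_i=\mathbb F(X_{A_i}\to X_{B_i})$. Then*

$$I(X_O)\le\Gamma(a)\le\Gamma(\bar a)\le\sum_i\bar a_i-\max_{i\in P}\bar a_i.\tag{9}$$

*Conversely, every admissible vector occurs as $a=\bar a$ in a network on $G$ with $I(X_O)=\Gamma(a)$.*

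The right-hand side of (9) is at most that of (1), and no smaller function of these flows can replace $\Gamma$. The theorem also removes the hypothesis of [2, Corollary 1] that no observed node causes another. The weights in (8) extend the reciprocal overlap numbers of [18, Theorem 7], and the proof of the upper bound adapts the chain rule argument of that paper.

**Example 2.** Give each pair of observed nodes its own hidden parent, and let all flows $\bar a_i$ equal 1. Then (1) gives $n-1$, whereas the attainable maximum is $\Gamma=n/2$. $\bigstar$

Further flows give further improvements. The nonempty level sets of $\varphi$ are called *atoms*. Join two distinct atoms by an edge whenever $G$ has an edge between them. As in the proof of [2, Theorem 4], grouping the kernels gives a Bayesian network on this graph, with observed nodes $B_1,\dots,B_n$.

**Corollary 2.** *Let $\tilde F$ be the local flows of the network of atoms, and compute $\Lambda$ and $\Lambda_0$ on its graph. Then*

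$$I(X_O)\le\Lambda(\tilde F)\le\Gamma(\bar a),\qquad I(X_O)\le\Lambda_0(\tilde F)+o(\tilde\varepsilon),$$

*where $\tilde\varepsilon$ is the total flow of that network.*

## Appendix

### A.1. Linear networks

The following construction is the algebraic method of Koetter and Médard [13], applied to the rates $h$ in (4). A related max-flow min-cut theorem for several receivers appears in [17].

**Lemma 2.** *Let $f\ge0$ vanish at the roots. There is a network with states $X_v=(Z_v,R_v)$ and $I(X_O)\ge\Lambda(f)-C$, in which the $R_v$ are independent noise variables and each $Z_v$ is a function of $X_{\mathrm{pa}(v)}$ with at most $2^{f_v}$ values.*

**Proof.** Put $b=\lceil\log_2(n+1)\rceil$ and work over the field with $2^b>n$ elements. Let $h$ attain (4). Let $Z_v$ have $d_v=\lfloor f_v/b\rfloor$ coordinates, each a linear combination of the coordinates of $X_{\mathrm{pa}(v)}$. Let $R_v$ be uniform with $e_v$ coordinates, where $e_v=\lceil h_v/b\rceil$ for $v\notin O$ and $e_v=d(V)$ for $v\in O$. Put

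$$m_i:=\min_{U\in\mathcal U_i}\big(d(\partial U)+e(U\setminus O)\big)\le d(V).$$

Form a directed graph whose vertices are all these coordinates, with an edge for each coefficient of the linear combinations. Suppose a vertex set $D$ meets every path from a noise coordinate to a coordinate of $Z_{v_i}$. Let $U$ be the smallest set of nodes that contains $v_i$ and contains $\mathrm{pa}(v)$ whenever $v\in U$ and $Z_v$ has a coordinate outside $D$.

Then $D$ contains all coordinates of $Z_v$ for $v\in\partial U$, and all coordinates of $R_u$ for $u\in U\setminus\{v_i\}$. So $|D|\ge d(\partial U)+e(U\setminus\{v_i\})$. This is at least $m_i$ if $U\in\mathcal U_i$, and at least $d(V)\ge m_i$ otherwise. By Menger's theorem there are $m_i$ disjoint paths from noise coordinates to $Z_{v_i}$.

Setting the coefficients to 1 on these paths and to 0 elsewhere shows that some $m_i\times m_i$ minor of the matrix expressing $Z_{v_i}$ in terms of the noise is a nonzero polynomial. Each coefficient enters that matrix through a term of rank at most one, so the minor has degree at most one in each coefficient. The product of the $n$ minors has degree at most $n<2^b$ in each coefficient. Hence some choice of coefficients makes it nonzero.

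For this choice $H(X_{v_i})\ge b(m_i+e_{v_i})$ for all $i$, while $H(X_O)\le b\,e(V)$. Therefore

$$I(X_O)\ge b\sum_im_i-b\,e(V\setminus O)\ge\Lambda(f)-nNb-Nb.\qquad\blacksquare$$

### A.2. Proofs

**Proof of Lemma 1.** Write $f=f(J)$. For $v\notin O$ put $h_v:=J(v\,|\,[{<}v]\cup O)-f_v$. This is nonnegative by (6) and supermodularity.

Adding all nodes to $\emptyset$ in order gives $J(V)=f(V)$. Adding the hidden nodes to $O$ in order gives $J(V)=J(O)+f(V\setminus O)+h(V\setminus O)$. Hence

$$J(O)=f(O)-h(V\setminus O).$$

Let $U\in\mathcal U_i$. Building $U$ in order, once from $\emptyset$ and once from $\{v_i\}$, supermodularity gives

$$f(U\setminus\partial U)\le J(U)\le f(U\setminus O)+h(U\setminus O).$$

Thus $f_{v_i}\le f(\partial U)+h(U\setminus O)$. Substituting this $h$ in (4) proves the lemma. $\blacksquare$

**Proof of Theorem 1.** In this proof we use natural logarithms, which does not affect the ratios $I(X_S)/\varepsilon$. All $o$-terms refer to the given sequence.

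*Step 1: Notation.* Remove states of probability zero. Let $Q$ be the product of the one-node marginals of $p$, and put $\xi:=p/Q-1$. Write $\mathrm E$ for expectation under $Q$ and $\mathrm E_S$ for conditional expectation given $x_S$. For $y\ge-1$ define

$$\psi(y):=(1+y)\ln(1+y)-y,\qquad\theta(y):=|y|\ln(1+|y|).$$

Both functions are convex. They satisfy $\theta/2\le\psi\le2\theta$ and $\theta(y)\le y^2$, and $\psi\le\theta$ on $[0,\infty)$. For an event $\Omega$ put

$$\xi_\Omega:=\xi1_\Omega,\qquad J_\Omega(S):=\mathrm E\,\psi(\mathrm E_S\xi_\Omega),\qquad W(\Omega):=\mathrm E\,\theta(\xi_\Omega)\le2\varepsilon .$$

We call $W(\Omega)$ the *weight* of $\Omega$. For the whole space, $J_\Omega(S)=I(X_S)$.

By Jensen's inequality, $J_\Omega$ is increasing, lies between $0$ and $\varepsilon$, and $\mathrm E\,\theta(\mathrm E_S\xi_\Omega)\le W(\Omega)$. It is also supermodular. Indeed, write $(1+\xi_\Omega)Q=\gamma p'$ with $\gamma\ge0$ and $p'$ a probability distribution. Then

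$$J_\Omega(S)=\gamma\,D(p'_S\,\|\,Q_S)+\psi(\gamma-1).$$

Since $Q$ is a product, this relative entropy is a modular function of $S$ minus the entropy of $p'_S$.

*Step 2: Approximate additivity.* We use an inequality of the type introduced by Brezis and Lieb [5]. For every $\eta>0$ there is $C_\eta$ such that, whenever $y,z,y+z\ge-1$,

$$|\psi(y+z)-\psi(y)-\psi(z)|\le\eta\big(\theta(y)+\theta(z)\big)+C_\eta\min\{\theta(y),\theta(z)\}.\tag{10}$$

To prove it, assume $0<|z|\le|y|$. The function $\psi$ is continuous, is positive away from 0, and is asymptotic to $y^2/2$ at 0 and to $y\ln y$ at infinity. Hence $\psi(y+z)/\psi(y)\to1$ as $z/y\to0$, uniformly in $y$. Moreover $\theta(z)\le|z/y|\,\theta(y)$.

So there is $\kappa\in(0,1)$ such that the first term on the right of (10) suffices when $|z|\le\kappa|y|$. Otherwise each of the three values of $\psi$ is at most $2\theta(2z/\kappa)\le8\kappa^{-2}\theta(z)$. This proves (10).

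It follows that, for disjoint events $\Omega,\Omega'$,

$$\mathrm E\min\{\theta(\mathrm E_S\xi_\Omega),\theta(\mathrm E_S\xi_{\Omega'})\}=o(\varepsilon)\ \Longrightarrow\ J_{\Omega\cup\Omega'}(S)=J_\Omega(S)+J_{\Omega'}(S)+o(\varepsilon).\tag{11}$$

In particular, an event of weight $o(\varepsilon)$ can be discarded.

*Step 3: Three scales.* Put $\lambda:=\ln(1+|\xi|)$. For each integer $k\ge2$ fix a constant $K=K(k)\ge k$ such that

$$k^{-k}\le\lambda\le k^k\quad\Longrightarrow\quad|\xi|\le K\ \text{ and }\ 1/K\le\theta(\xi)\le K .$$

Put $\delta_l:=K^{-3^{l+1}}$ for $1\le l\le k$. Let $k$ tend to infinity along the sequence so slowly that eventually $2K\varepsilon<\delta_k$.

The $k$ events

$$\{k^{-j-1}<\lambda\le k^{-j}\}\cup\{k^j<\lambda\le k^{j+1}\},\qquad1\le j\le k,$$

are disjoint, so one of them has weight at most $2\varepsilon/k$. Discard it. With this $j$, what remains is

$$\Omega_0=\{\lambda\le k^{-j-1}\},\qquad\Omega_1=\{k^{-j}<\lambda\le k^j\},\qquad\Omega_2=\{\lambda>k^{j+1}\}.$$

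Suppose $\lambda\le\alpha$ on $\Omega$ and $\lambda\ge\beta$ on $\Omega'$. Then $\ln(1+|\mathrm E_S\xi_\Omega|)\le\alpha$ and $\mathrm E|\xi_{\Omega'}|\le2\varepsilon/\beta$. Since $\min\{\theta(y),\theta(z)\}\le|z|\ln(1+|y|)$, the expectation in (11) is at most $2\varepsilon\alpha/\beta$. Applying this twice, with $\alpha/\beta=1/k$, gives

$$I(X_S)=J_{\Omega_0}(S)+J_{\Omega_1}(S)+J_{\Omega_2}(S)+o(\varepsilon).\tag{12}$$

*Step 4: Small changes.* The function $\zeta:=\xi_{\Omega_0}$ tends to zero uniformly. Thus $J_{\Omega_0}(S)=\frac12\mathrm E(\mathrm E_S\zeta)^2+o(\varepsilon)$. The Hoeffding decomposition [11] writes $\zeta=\sum_{T\subseteq V}\zeta_T$ with orthogonal terms and $\mathrm E_S\zeta=\sum_{T\subseteq S}\zeta_T$. Hence

$$J_{\Omega_0}(S)=\sum_{T\subseteq V}\tfrac12\,\mathrm E\zeta_T^2\cdot1\{T\subseteq S\}+o(\varepsilon).\tag{13}$$

Each summand is nonnegative, increasing and supermodular in $S$. It vanishes at $S=\mathrm{nd}(u)$ for every $u\in T$.

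*Step 5: Moderate changes.* We have $Q(\Omega_1)\le2K\varepsilon$. Put $\pi_S:=\mathrm E_S1_{\Omega_1}$. Since $\delta_{l+1}=\delta_l^3$, there is $\delta\in\{\delta_1,\dots,\delta_k\}$ for which the event

$$\Omega_1\cap\{\delta^3\le\pi_S<\delta\text{ for some }S\}$$

has weight at most $2^{N+1}\varepsilon/k$. Discard this event. Note that $\delta\le K^{-9}$.

Put $\Pi_S:=\{\pi_S\ge\delta\}$, an event that depends only on $x_S$. Then $\Omega_1\subseteq\Pi_V$, and $\Pi_\emptyset$ is empty because $2K\varepsilon<\delta$. For $S\subseteq S'$, conditioning on $x_{S'}$ and applying Markov's inequality gives

$$Q\big(\Omega_1\cap\Pi_S\cap\{\pi_{S'}<\delta^3\}\big)\le\delta^3Q(\Pi_S)\le\delta^2Q(\Omega_1).\tag{14}$$

For arbitrary $S,S'$, the events $\Pi_S$ and $\Pi_{S'}$ are conditionally independent under $Q$ given $x_{S\cap S'}$. Each has conditional probability at most $\pi_{S\cap S'}/\delta$. Therefore

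$$Q\big(\Pi_S\cap\Pi_{S'}\cap\{\pi_{S\cap S'}<\delta^3\}\big)\le\delta\,\mathrm E\,\pi_{S\cap S'}=\delta\,Q(\Omega_1).\tag{15}$$

Within $\Omega_1$, each event in (14) or (15) has weight at most $2K^2\delta\varepsilon=o(\varepsilon)$. Discard these finitely many events as well.

For each remaining $x\in\Omega_1$, the family $\{S:x\in\Pi_S\}$ contains $V$, omits $\emptyset$, and is closed under supersets and intersections. It therefore consists of the supersets of a unique nonempty set $T(x)$. Let $\Omega_{1,T}$ be the set of remaining points with $T(x)=T$.

Fix $S$. If $T\not\subseteq S$, then $\Omega_{1,T}\subseteq\{\pi_S<\delta\}$, so $\mathrm E_S1_{\Omega_{1,T}}\le\delta$ everywhere. Hence

$$\mathrm E\,\theta(\mathrm E_S\xi_{\Omega_{1,T}})\le K^2\,\mathrm E(\mathrm E_S1_{\Omega_{1,T}})^2\le K^2\delta\,Q(\Omega_1)\le2K^3\delta\varepsilon=o(\varepsilon).\tag{16}$$

Now let $T,T'\subseteq S$, and suppose that $x\in\Omega_{1,T}$ and $x'\in\Omega_{1,T'}$ agree on $S$. Then $x\in\Pi_{T'}$ and $x'\in\Pi_T$, which forces $T=T'$. So the functions $\mathrm E_S\xi_{\Omega_{1,T}}$ with $T\subseteq S$ have disjoint supports. Together with (11) and (16), this gives

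$$J_{\Omega_1}(S)=\sum_{T\ne\emptyset}J_{\Omega_{1,T}}(S)+o(\varepsilon),\qquad J_{\Omega_{1,T}}(\mathrm{nd}(u))=o(\varepsilon)\ \text{ for }u\in T.\tag{17}$$

*Step 6: Large changes.* On $\Omega_2$ we have $\xi>1$ and $\lambda>k^2$. Thus $\mathrm E\,\xi_{\Omega_2}\le2\varepsilon/k^2$ and $p(\Omega_2)\le4\varepsilon/k^2$.

For $u\in V$ put $\rho_u:=\mathrm E_{\mathrm{nd}(u)}(1+\xi)$, and let $L:=\min_u\ln(1+\rho_u)$. Partition $\Omega_2$ into sets $\Omega_{2,u}$ according to the first $u$ that attains this minimum. For $y,z\ge0$,

$$0\le\psi(y+z)-\psi(y)-\psi(z)=\int_0^z\ln\Big(1+\frac{y}{1+t}\Big)dt\le\int_0^z\ln\Big(1+\frac yt\Big)dt\le y+z .$$

Since $\mathrm E\,\xi_{\Omega_2}=o(\varepsilon)$, it follows that

$$J_{\Omega_2}(S)=\sum_uJ_{\Omega_{2,u}}(S)+o(\varepsilon).\tag{18}$$

We claim that $J_{\Omega_{2,u}}(\mathrm{nd}(u))=o(\varepsilon)$. Using $0\le\mathrm E_{\mathrm{nd}(u)}\xi_{\Omega_{2,u}}\le\rho_u$ and $\psi\le\theta$ on $[0,\infty)$, we get

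$$J_{\Omega_{2,u}}(\mathrm{nd}(u))\le\mathrm E\big[\xi_{\Omega_{2,u}}\ln(1+\rho_u)\big]\le\sum_{x\in\Omega_2}p(x)L(x)\le3\,p(\Omega_2)+\int_3^\infty p(L>z)\,dz.\tag{19}$$

If $\ln(1+\rho_u)>z\ge3$, then $\psi(\rho_u-1)\ge\rho_u(z-2)\ge\rho_uz/3$. Consequently

$$p\big(\ln(1+\rho_u)>z\big)\le3\,I(X_{\mathrm{nd}(u)})/z\le3\varepsilon/z .$$

Represent the network by its $N$ independent noise variables. The variable $\rho_u$ is a function of $X_{\mathrm{nd}(u)}$, so it does not depend on the noise at $u$. The Loomis–Whitney inequality for product measures [9] states that events $E_1,\dots,E_N$, with $E_u$ not depending on coordinate $u$, satisfy $\Pr(\bigcap_uE_u)\le\prod_u\Pr(E_u)^{1/(N-1)}$. Thus

$$p(L>z)\le(3\varepsilon/z)^{N/(N-1)}.$$

The integral in (19) is therefore at most $3(N-1)\varepsilon^{N/(N-1)}=o(\varepsilon)$, which proves the claim.

*Step 7: The limit.* By (12), (13), (17) and (18), the function $I(X_S)$ is, up to $o(\varepsilon)$, a sum of a fixed number of nonnegative, increasing, supermodular functions. Each is $O(\varepsilon)$. The term $T=\emptyset$ of (13) is constant in $S$, and evaluation at $S=\emptyset$ shows that it is $o(\varepsilon)$. We drop it.

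Every other term is $o(\varepsilon)$ at $\mathrm{nd}(u)$ for a fixed node $u$. Assign it to a root $r\rightsquigarrow u$, and note that $\mathrm{nd}(r)\subseteq\mathrm{nd}(u)$. Add the terms assigned to $r$, divide by $\varepsilon$, and pass to a convergent subsequence. This gives nonnegative, increasing, supermodular functions $J_r$ with $J_r(\mathrm{nd}(r))=0$ and the required sum.

The sum vanishes on $\emptyset$ and on singletons, so each $J_r$ does. The differences $J_r(v\,|\,[{<}v])-J_r(v\,|\,\mathrm{pa}(v))$ are nonnegative and sum to zero over $r$, so each is zero. Hence every $J_r$ is a profile. Finally, $\mathrm{nd}(r)$ is ancestral, so $f_v(J_r)=0$ for $v\in\mathrm{nd}(r)$. $\blacksquare$

**Proof of Theorem 2.**

*Step 1: The upper bound in (a), and (b).* Lemma 1 and monotonicity give $M(f)\le\Lambda(f)$. The network of Lemma 2 has $F_v=H(Z_v)\le f_v$, which gives (b).

*Step 2: $M(f)\ge\Lambda_0(f)$.* We use a rare switch, as in the proof that the closed entropy region is a cone [20]. Let $(f^r)$ attain (5), fix $\eta\in(0,1)$, and put $g=(1-\eta)f^r$ for one root $r$. Take the network of Lemma 2 for $g/\delta$. Its variables $Z_v$ are constant on $\mathrm{nd}(r)$.

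Let $r$ generate an additional bit $Y$ with $\Pr(Y=1)=\delta$. Give each $v\in\mathrm{de}(r)$ the state $(Y,YZ_v,R_v)$. Every such node other than $r$ can read $Y$ from a parent, so this defines a network on $G$. Its flows are at most $g_v+H(Y)$, and they vanish at the roots. Conditioning on $Y$ gives

$$I(X_O)\ge\delta\big(\Lambda(g/\delta)-C\big)-H(Y)=\Lambda(g)-\delta C-H(Y).$$

Run these networks independently in parallel, one for each root. Flows and multi-informations add. At a node that is not a root, the flow is at most $(1-\eta)f_v+NH(Y)$, which is at most $f_v$ for small $\delta$. Letting first $\delta$ and then $\eta$ tend to zero proves the claim.

*Step 3: $\Lambda(f)\le2\Lambda_0(f)$.* This is the threshold rounding used for cut problems in [4,10]. A *trek* is a pair of directed paths from a node $s$ to two distinct observed nodes, sharing only $s$. Its *support* consists of its nodes other than $s$.

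Copying one uniform bit along a trek shows, by Lemma 1, that $\Lambda$ is at least 1 at the indicator of the support. The support lies among the descendants of one root. By superadditivity, $\Lambda_0(f)$ is at least the largest total weight of a fractional packing of supports subject to the capacities $f$. By duality there is $y\ge0$ such that $\sum_vy_vf_v\le\Lambda_0(f)$ and every support has $y$-sum at least 1.

Let $\ell_i(v)$ be the least $y$-sum of a path from $v$ to $v_i$, not counting $v$, with $\ell_i(v)=\infty$ if there is no such path. Two paths from $v$ to distinct observed nodes contain a trek starting at their last common node. So $\ell_i(v)+\ell_j(v)\ge1$ for $i\ne j$.

For $t$ uniform in $(0,\frac12)$, the sets $U_i=\{v:\ell_i(v)<t\}$ are disjoint and $v_i\in U_i$. Their distributions form a fractional separation. If $v\in\partial U_i$, then $\ell_i(v)<t\le\ell_i(v)+y_v$. This is possible for at most one index $i$, and it has probability at most $2y_v$. Hence $\Lambda(f)\le2\sum_vy_vf_v\le2\Lambda_0(f)$.

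*Step 4: Part (c).* Otherwise there are $\eta>0$ and networks with $\varepsilon\to0$ and $I(X_O)>\Lambda_0(F)+\eta\varepsilon$. Apply Theorem 1. Along a subsequence, $F/\varepsilon\to g:=\sum_rf(J_r)$. By Lemma 1 and (5),

$$\frac{I(X_O)}{\varepsilon}\longrightarrow\sum_rJ_r(O)\le\sum_r\Lambda(f(J_r))\le\Lambda_0(g).$$

Since $\Lambda_0(F)/\varepsilon\to\Lambda_0(g)$, this is a contradiction. The two limits in the theorem follow from (a), (b), (7), monotonicity and homogeneity. $\blacksquare$

**Proof of Theorem 3.** Linear programming duality turns (8) into

$$\Gamma(a)=\sum_ia_i-\min\{h(V):h\ge0,\ h(A_i)\ge a_i\text{ for all }i\in P\}.\tag{20}$$

The last two inequalities of (9) follow from $a\le\bar a$ and from choosing $w$ to be the indicator of one index in $P$. We prove the first inequality and then construct the extremal network.

*Step 1: Nodes with observed ancestors.* Write $Y_i=X_{v_i}$. List the indices in $P$ first and the others in topological order. If $j$ precedes $i$, then $v_i\not\rightsquigarrow v_j$, so $\mathrm{an}(v_j)\cap B_i=\emptyset$.

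Given the states on any ancestral set that contains $A_i$ and is disjoint from $B_i$, the distribution of $X_{B_i}$ is $\prod_{v\in B_i}k^v$. This depends only on $X_{A_i}$. Hence $Y_i$ is conditionally independent of the preceding $Y_j$ given $X_{A_i}$. The chain rule and data processing give

$$I(X_O)\le I(Y_P)+\sum_{i\notin P}a_i .$$

*Step 2: The remaining nodes.* The set $A=\bigcup_{i\in P}A_i$ is ancestral and is disjoint from each $B_i$ with $i\in P$. Given $X_A$, the variables $Y_i$ with $i\in P$ are independent, and the distribution of $Y_i$ depends only on $X_{A_i}$. Therefore

$$I(Y_P)=\sum_{i\in P}a_i-I(X_A:Y_P).$$

Put $h_s:=I(X_s:Y_P\,|\,X_{A\cap[<s]})$ for $s\in A$, and $h_s:=0$ elsewhere. Then $h(V)=I(X_A:Y_P)$. For $s\in A_i$ with $i\in P$, the Markov property gives

$$h_s=H(X_s|X_{\mathrm{pa}(s)})-H(X_s|X_{A\cap[<s]},Y_P)\ge I(X_s:Y_P\,|\,X_{A_i\cap[<s]}).$$

Summing over $s\in A_i$ yields $h(A_i)\ge I(X_{A_i}:Y_P)\ge a_i$. Now (20) gives $I(X_O)\le\Gamma(a)$.

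*Step 3: Attainment.* Let $a$ be admissible and let $h$ attain the minimum in (20). For $i\in P$ and $s\in A_i$ choose $h_{s,i}\in[0,h_s]$ with $\sum_{s\in A_i}h_{s,i}=a_i$.

Each node $s\in A$ generates independent finite variables whose entropies are the successive differences of the ordered numbers $0$ and $h_{s,i}$. Their total entropy is at most $h_s$, and for each $i$ an initial subfamily has entropy $h_{s,i}$. Copy this subfamily along a path from $s$ to $v_i$. A path to $v_i$ can meet $B_l$ only if $v_l\rightsquigarrow v_i$. As $i\in P$, this path meets no $B_l$ with $l\ne i$.

For $i\notin P$, let $v_j$ be the last observed ancestor of $v_i$ other than $v_i$ itself. Let $v_j$ generate a new independent variable of entropy $a_i$, and copy it along a path to $v_i$. This path starts in $A_i$ and avoids $A_j$. If it meets $B_l$, then $v_j\rightsquigarrow v_l\rightsquigarrow v_i$, so $l\in\{i,j\}$.

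Let the state of each node be the list of variables it generates or receives. The variables present in both $A_i$ and $B_i$ are then exactly those sent to $v_i$. So both flows from $A_i$, into $v_i$ and into $B_i$, equal $a_i$. Moreover,

$$\sum_iH(Y_i)=\sum_ia_i+\sum_{i\notin P}a_i,\qquad H(X_O)\le h(V)+\sum_{i\notin P}a_i .$$

Thus $I(X_O)\ge\Gamma(a)$, and equality follows from Steps 1 and 2. $\blacksquare$

**Proof of Corollary 2.** By data processing, $I(X_O)$ is at most the multi-information of the blocks $X_{B_1},\dots,X_{B_n}$. Lemma 1 and (7), applied to the network of atoms, give the bounds by $\Lambda$ and $\Lambda_0$.

The set $A_i$ is an ancestral union of atoms and contains all parents of the atom $B_i$. So the local flow into $B_i$ is $\bar a_i$. Given $w$ as in (8), let $\mu_i$ put mass $w_i$ on the set of atoms contained in $\mathrm{an}(v_i)$, and mass $1-w_i$ on $\{B_i\}$. The constraints in (8) make this a fractional separation. Its cost is $\sum_i(1-w_i)\bar a_i$, and so $\Lambda(\tilde F)\le\Gamma(\bar a)$. $\blacksquare$
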